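# A Short Proof of the Error Bound behind Robust Autocovariance Change Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Han (2023) bases the detection of autocovariance change points in heavy-tailed time series on a nonasymptotic error bound for an element-wise truncated estimator. The known proof of that bound requires a Bernstein inequality obtained by recursive Cantor-like blocking. We give a complete proof in which the blocking is replaced by a one-step induction on the moment generating function. The assumptions are unchanged and the constants are explicit. With a higher truncation level, the same proof removes the factor $\log n$ from the rate. We then deduce the offline and online detection guarantees in max norm. The offline guarantee needs a correction to its printed statement, which we supply.

INDEX WORDS: autocovariance change point, Bernstein inequality, functional dependence, truncated estimator

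# Chapter 1. Introduction

## 1.1 Overview

To detect a change in autocovariance, one compares estimates from adjacent stretches of data. The main difficulty is to bound their errors with exponentially high probability when the data are dependent, nonstationary and have only four moments. This is the content of Theorem 2.2.1 of Han (2023), which we regard as the main theorem of that work and prove here in full.

The idea is to split the newest summand into pieces, the $k$th of which depends only on the last $k$ innovations. That piece is independent of the partial sum with its last $k$ terms deleted. If the summands are bounded by $b$, the deletion changes $e^{\lambda S_t}$ by a factor of at most $e^{|\lambda|bk}$. For small $|\lambda|b$, the geometric decay of the pieces pays for this factor. Each new summand therefore multiplies the bound on the moment generating function by $1+O(\lambda^2)$.

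Apart from elementary inequalities, the proof uses only the $L^2$ martingale convergence theorem.

## 1.2 Introduction to Bernstein inequalities under dependence

Merlevède et al. (2009) prove a Bernstein inequality for geometrically mixing sequences, with a factor $(\log n)^2$ in the linear term. They build Cantor-like sets of blocks, decouple the blocks level by level, and recombine the Laplace transforms. Zhang (2021) carries this construction over to the functional dependence measure of Wu (2005). Xu et al. (2026, Theorem 2.5) extend it to nonstationary processes. Han (2023) invokes an inequality of this form without proving it.

Other arguments need other hypotheses. Hang and Steinwart (2017) treat stationary $\mathcal C$-mixing processes and lose a logarithm. Liu and Zhang (2021) and Xu et al. (2026, Theorem 2.6) avoid the logarithm for linear processes, and the latter describe a nonlinear extension of their argument as apparently difficult. Lemma 2.4.1 below covers nonlinear, nonstationary processes with no logarithm. Its variance term is a weighted sum of dependence coefficients rather than the long-run variance, which suffices for the error bound.

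The ingredients of our induction are classical. Expanding a variable by conditioning on its last $k$ innovations is the usual $m$-dependent approximation (see Liu et al., 2013). Subtracting an independent part of the exponential goes back to Stein (1972) and Tikhomirov (1980). In related work on moderate deviations, Jirak (2026) compares the moment generating functions of successive $m$-dependent approximations.

The reduction from the estimator to a bounded sum follows Han (2023); see Ke et al. (2019) for independent data. The triangular signal of a moving sum is standard (Eichinger and Kirch, 2018). Our online argument follows Han (2023) and Yu et al. (2020).

## 1.3 Organization of this paper

Chapter 2 states the error bound and the offline guarantee, with proofs at the end. Section 2.4.1 contains the entire proof of the main theorem. Chapter 3 treats online detection. We do not treat the spectral-norm results, the Gaussian approximation or the minimax lower bound of Han (2023).

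## 1.4 Notation

Intervals of time indices consist of integers. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $x_+=\max\{x,0\}$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry.

# Chapter 2. Estimation and offline detection

## 2.1 Problem Setup

Let $\{\epsilon_t\}_{t\in\mathbb Z}$ be i.i.d. and let $\mathcal F_t=\sigma(\ldots,\epsilon_{t-1},\epsilon_t)$. We observe a centered $\mathbb R^d$-valued process
$$\boldsymbol Y_t=G_t(\ldots,\epsilon_{t-1},\epsilon_t),$$
where the measurable map $G_t$ may vary with $t$. If $X_t$ is a function of the innovations, $X_{t,\{s\}}$ denotes its value after $\epsilon_s$ is replaced by an independent copy. Put $\delta_{k,4,j}=\sup_t\|Y_{t,j}-Y_{t,\{t-k\},j}\|_4$.

The following are Assumptions 1 and 2 of Han (2023), repeated there as Assumptions 7 and 8.

**Assumption 1.** $\omega_4\equiv\max_j\sup_t\|Y_{t,j}\|_4<\infty$.

**Assumption 2.** For some $\rho\in(0,1)$, $\ \|Y_\cdot\|_4\equiv\max_j\sup_{i\ge0}\rho^{-i}\sum_{k\ge i}\delta_{k,4,j}<\infty$.

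We exclude the trivial case $\omega_4=0$. Fix a lag $\ell\ge0$, write $\boldsymbol\Sigma_\ell(t)=\mathbb E[\boldsymbol Y_{t-\ell}\boldsymbol Y_t^\intercal]$, and set
$$q=\ell+\frac{2}{1-\rho},\qquad A=\frac{11\,\omega_4\|Y_\cdot\|_4}{1-\rho}.\tag{2.1.1}$$

## 2.2 Element-wise truncated estimator

Let $\psi_\tau(x)=\operatorname{sign}(x)\min\{|x|,\tau\}$, applied to matrices entry by entry. For an interval $\mathcal I$ of $n$ time points, the estimator and its error are
$$\widehat{\boldsymbol\Sigma}_{\mathcal I}=\frac1n\sum_{t\in\mathcal I}\psi_\tau(\boldsymbol Y_{t-\ell}\boldsymbol Y_t^\intercal),\qquad \widehat{\boldsymbol\Sigma}^\diamond_{\mathcal I}=\widehat{\boldsymbol\Sigma}_{\mathcal I}-\frac1n\sum_{t\in\mathcal I}\boldsymbol\Sigma_\ell(t).$$
With $H_{t,(jj')}=Y_{t-\ell,j}Y_{t,j'}$, define
$$\nu_H^2=\max_{j,j'}\sum_{h\in\mathbb Z}\sup_t\big|\operatorname{cov}\big(\psi_\tau(H_{t,(jj')}),\psi_\tau(H_{t+h,(jj')})\big)\big|,\qquad \sigma=\max\{\omega_4^2,\nu_H\}.$$

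**Theorem 2.2.1 (Nonasymptotic error bound).** *Under Assumptions 1 and 2, $\nu_H^2\le2qA\omega_4^2<\infty$ for every $\tau>0$. Let $m>0$ and $u=m+2\log d$. Each of the following holds with probability at least $1-2e^{-m}$.*

*(a) For any given $\tau>0$,*
$$\|\widehat{\boldsymbol\Sigma}^\diamond_{\mathcal I}\|_{\max}\le 2A\sqrt{\frac{qu}{n}}+\frac{2q\tau u}{n}+\frac{\omega_4^4}{\tau}.$$

*(b) If $n\ge2$ and $\tau=C_\tau\dfrac{\sigma\sqrt n}{\log n\,\sqrt{m+\log d}}$ with $C_\tau>0$, then*
$$\|\widehat{\boldsymbol\Sigma}^\diamond_{\mathcal I}\|_{\max}\le C\sigma\log n\,\sqrt{\frac{m+\log d}{n}},\qquad C=\frac1{C_\tau}+\frac{2\sqrt{2q}\,A}{\omega_4^2\log n}+\frac{4qC_\tau}{(\log n)^2}.$$

*(c) If $\tau=\omega_4^2\sqrt{n/u}$, then*
$$\|\widehat{\boldsymbol\Sigma}^\diamond_{\mathcal I}\|_{\max}\le C_0\,\omega_4^2\sqrt{\frac un},\qquad C_0=1+2q+\frac{2\sqrt q\,A}{\omega_4^2}.$$

**Remark 2.2.1.** Part (b), together with $\nu_H<\infty$, is Theorem 2.2.1 of Han (2023). Since $\log n\ge\log2$, the constant $C$ is bounded in terms of $C_\tau$, $\rho$, $\ell$ and $\|Y_\cdot\|_4/\omega_4$. For fixed values of these, it tends to $1/C_\tau$ as $n$ grows. In Han (2023), the dependence parameters and the lag enter through the constant of the Bernstein inequality and are suppressed by the symbol $\lesssim$.

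Some such dependence is necessary. Take $d=1$, $\ell=0$ and $m=3\log n$. Let $B\in\sigma(\epsilon_0)$ have probability $n^{-2}$, and let $Y_t$ be $\mathbb 1_B$ times an independent random sign for $t\in[1,n]$ and zero otherwise. For large $n$, the choice in (b) is satisfied with $\sigma=1/n$ and $\tau\asymp n^{-1/2}(\log n)^{-3/2}$. On $B$, whose probability exceeds $2e^{-m}$, the error is $\tau-n^{-2}$. This is of larger order than $\sigma\log n\sqrt{m/n}\asymp n^{-3/2}(\log n)^{3/2}$.

## 2.3 Moving sum statistic and detection algorithm

Let $1=t_0<t_1<\dots<t_K<t_{K+1}=T$ with $K\ge1$. Suppose that $\boldsymbol\Sigma_\ell(t)=\boldsymbol\Sigma^1$ on $[1+\ell,t_1]$ and $\boldsymbol\Sigma_\ell(t)=\boldsymbol\Sigma^{k+1}$ on $[t_k+1+\ell,t_{k+1}]$ for $1\le k\le K$. The jumps $\kappa_k=\|\boldsymbol\Sigma^{k+1}-\boldsymbol\Sigma^k\|_{\max}>0$ have minimum $\underline\kappa$ and maximum $\overline\kappa$. The minimal spacing is $\delta=\min_{0\le k\le K}(t_{k+1}-t_k)$.

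For a window size $W$, put $n=W-\ell\ge2$ and
$$T_\ell(c)=\sqrt{n/2}\,\big\|\widehat{\boldsymbol\Sigma}_{[c-n+1,c]}-\widehat{\boldsymbol\Sigma}_{[c+\ell+1,c+W]}\big\|_{\max}.$$
Let $\mathcal E(\lambda_0)$ be the event that the same expression, with $\widehat{\boldsymbol\Sigma}^\diamond$ in place of $\widehat{\boldsymbol\Sigma}$, is at most $\lambda_0$ for all $c\in[W,T-W]$.

**Algorithm 1** (MACD; Han, 2023). Start with the call $(1,T)$. A call $(s,e)$ does nothing if $e-s\le2W$. Otherwise it finds a maximizer $\hat t$ of $T_\ell$ on $[s+W-1,e-W]$. If $T_\ell(\hat t)>\chi$, it records $\hat t$ and calls $(s,\hat t-1)$ and $(\hat t,e)$.

Denote the recorded points by $\hat t_1<\dots<\hat t_{\widehat K}$, and put
$$\delta_*=\min\{W-\ell,\ \delta-W\},\qquad \eta=\sqrt{2n}\,\lambda_0+4\ell\omega_4^2.$$

**Theorem 2.3.1 (Detection consistency).** *Suppose that Assumption 1 holds and*
$$5\eta+2\overline\kappa\le\sqrt{2n}\,\chi<\delta_*\underline\kappa-\eta.\tag{2.3.1}$$
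*Then, on $\mathcal E(\lambda_0)$,*
$$\widehat K=K\quad\text{and}\quad|\hat t_k-t_k|\le\frac{2\eta}{\kappa_k}=\frac{2\sqrt2\,\lambda_0\sqrt{W-\ell}+8\ell\omega_4^2}{\kappa_k}\quad\text{for all }k.$$
*Condition (2.3.1) holds for all large $T$ if $\lambda_0\sqrt n\ge(\ell+1)\omega_4^2$ and*
$$\underline\kappa^{-1}=o(b_T),\qquad \delta_*\underline\kappa\ge C_{snr}b_T\lambda_0\sqrt n,\qquad \chi=C_\chi\lambda_0/\underline\kappa,\tag{2.3.2}$$
*where $b_T\to\infty$, and $C_{snr}>0$ and $C_\chi\ge40\omega_4^2$ are constants.*

**Corollary 2.3.1.** *Let Assumptions 1 and 2 hold, and put $L=\log\max\{T,d\}$ and $m=4L$. Take either $\tau$ as in Theorem 2.2.1(b) and $\lambda_0\ge C\sigma\log n\sqrt{10L}$, or $\tau$ as in Theorem 2.2.1(c) and $\lambda_0\ge C_0\omega_4^2\sqrt{12L}$. Under (2.3.1), the conclusion of Theorem 2.3.1 holds with probability at least $1-\max\{T,d\}^{-2}$.*

**Remark 2.3.1.** Theorem 2.4.1 of Han (2023) is printed with $\delta$ in place of $\delta_*$ in (2.3.2), and without the term $8\ell\omega_4^2$. It cannot hold in that generality, for three reasons.

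1. Recorded points are at least $W-1$ apart. Two changes at distance $W/2$ therefore cannot both be located with error $o(W)$.
2. If $\ell=0$ and $\delta\ge2W$, then $T_\ell\le\lambda_0+\overline\kappa\sqrt{n/2}$ on $\mathcal E(\lambda_0)$. A large spacing cannot compensate for a window that is too short.
3. Let $\ell=1$ and $Y_t=a_t\zeta$ on $[1,T]$, where $\zeta$ is a random sign and $a_t$ equals $1$ up to time $c+1$ and alternates afterwards. For $\tau\ge1$ there is no estimation error, yet the model holds with both $t_1=c$ and $t_1=c+1$. So the localization bound cannot tend to zero with $\lambda_0$.

When $\delta-W\asymp W$ and $\ell\le W/2$, we have $\delta_*\asymp\delta$, and (2.3.2) is the printed condition. The requirement $\lambda_0\sqrt n\ge(\ell+1)\omega_4^2$ holds for the $\lambda_0$ used in Han (2023) once its constant is large enough. For $\ell=0$ we obtain exactly the printed localization bound.

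## 2.4 Proofs for Chapter 2

### 2.4.1 Proof of Theorem 2.2.1

In the lemma, $q$, $A$ and $b$ are arbitrary positive numbers.

**Lemma 2.4.1.** *For $1\le t\le n$, let $X_t$ be centered and $\mathcal F_t$-measurable, with $|X_t|\le b$. Suppose that*
$$\max_t\|X_t-X_{t,\{t-k+1\}}\|_2\le\theta_k\quad(k\ge1),\qquad \sum_{k\ge1}\theta_ke^{k/q}\le A.$$
*Then $S_n=X_1+\dots+X_n$ satisfies*
$$\mathbb Ee^{\lambda S_n}\le(1+qA^2\lambda^2)^n\qquad\text{for }|\lambda|\le1/(qb).$$
*Consequently, $\mathbb P\big(|S_n|>2A\sqrt{qnu}+qbu\big)\le2e^{-u}$ for every $u>0$.*

*Proof of Lemma 2.4.1.* Replacing $X_t,\theta_k,A$ by $\lambda X_t,|\lambda|\theta_k,|\lambda|A$, we may assume for the first claim that $\lambda=1$ and $|X_t|\le1/q$. Put $S_t=0$ for $t\le0$.

**Step 1: decomposition.** Let $\mathcal G_{t,k}=\sigma(\epsilon_{t-k+1},\ldots,\epsilon_t)$, with $\mathcal G_{t,0}$ trivial. For $k\ge1$, put
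$$Z_{t,k}=\mathbb E[X_t\mid\mathcal G_{t,k}]-\mathbb E[X_t\mid\mathcal G_{t,k-1}]=\mathbb E[X_t-X_{t,\{t-k+1\}}\mid\mathcal G_{t,k}].$$
Then $Z_{t,k}$ is centered and independent of $\mathcal F_{t-k}$, and $\|Z_{t,k}\|_2\le\theta_k$. By martingale convergence, $X_t=\sum_{k\ge1}Z_{t,k}$ in $L^2$. All exponentials below are bounded, so we may multiply this series by them and integrate term by term.

**Step 2: weighted second moments.** Fix $t\in[1,n]$ and let $M=\max_{s<t}\mathbb Ee^{S_s}$. Put $w_s=e^{S_{s-1}+1/q}$, so that $|e^{S_s}-e^{S_{s-1}}|\le|X_s|w_s$.

Let $1\le s\le i\le t$ and $k\ge1$, and put $p=\min\{s-1,i-k\}<t$. Since $1\le s-p\le k$, we have $w_s\le e^{k/q}e^{S_p}$. Since $p\le i-k$, the variables $S_p$ and $Z_{i,k}$ are independent. Hence
$$\|Z_{i,k}\sqrt{w_s}\|_2\le\theta_ke^{k/(2q)}\sqrt M,\qquad \|X_s\sqrt{w_s}\|_2\le A\sqrt M,\tag{2.4.1}$$
where the second bound is the first, with $i=s$, summed over $k$.

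**Step 3: induction.** We use convexity, then $\mathbb E[Z_{t,k}e^{S_{t-k}}]=0$, then telescoping, and finally Cauchy–Schwarz with (2.4.1):
$$\begin{aligned}
\mathbb Ee^{S_t}-\mathbb Ee^{S_{t-1}}\le\mathbb E[X_te^{S_t}]
&=\sum_{k\ge1}\mathbb E\big[Z_{t,k}(e^{S_t}-e^{S_{t-k}})\big]\\
&\le\sum_{k\ge1}\ \sum_{(t-k)_+<s\le t}\mathbb E\big[|Z_{t,k}|\,|X_s|\,w_s\big]\\
&\le AM\sum_{k\ge1}k\,\theta_ke^{k/(2q)}\ \le\ qA^2M.
\end{aligned}$$
The last inequality holds because $k\le qe^{k/(2q)}$. Thus $\max_{s\le t}\mathbb Ee^{S_s}\le(1+qA^2)M$, and the first claim follows by induction from $\mathbb Ee^{S_0}=1$.

In the original scale, Markov's inequality now gives $\mathbb P(\pm S_n>qA^2n\lambda+u/\lambda)\le e^{-u}$ for $0<\lambda\le1/(qb)$. The choice $\lambda=\min\{\sqrt{u/(qA^2n)},\,1/(qb)\}$ proves the second claim. □

*Proof of Theorem 2.2.1.* Fix an entry $(j,j')$, write $H_t=H_{t,(jj')}$, and let $X_t=\psi_\tau(H_t)-\mathbb E\psi_\tau(H_t)$. Then $|X_t|\le2\tau$ and $\|X_t\|_2\le\|H_t\|_2\le\omega_4^2$.

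Assumption 2 gives $\delta_{k,4,j}\le\|Y_\cdot\|_4\rho^k$. Since $\psi_\tau$ is 1-Lipschitz, Hölder's inequality allows us to take
$$\theta_k=\omega_4\|Y_\cdot\|_4\big(\rho^{k-1}+\rho^{k-1-\ell}\,\mathbb 1\{k>\ell\}\big).$$
For $q$ and $A$ as in (2.1.1), we have $q\ge\ell+1$ and $e^{1/q}\le\rho^{-1/2}$. Therefore
$$\sum_{k\ge1}\theta_ke^{k/q}\le\frac{2e\,\omega_4\|Y_\cdot\|_4}{1-\sqrt\rho}\le A.$$
By Lemma 2.4.1, outside an event of probability at most $2e^{-u}$,
$$\Big|\frac1n\sum_{t\in\mathcal I}X_t\Big|\le2A\sqrt{\frac{qu}n}+\frac{2q\tau u}n.$$
Since $|x-\psi_\tau(x)|\le x^2/\tau$, the bias of each summand is at most $\omega_4^4/\tau$. A union bound over the $d^2$ entries proves (a). Parts (b) and (c) follow by substitution, using $u\le2(m+\log d)$ and $\omega_4^2\le\sigma$ for (b).

Finally, Step 1 gives, for $h\ge0$,
$$|\operatorname{cov}(X_t,X_{t+h})|=\Big|\sum_{k>h}\mathbb E[X_tZ_{t+h,k}]\Big|\le\omega_4^2\sum_{k>h}\theta_k.$$
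Hence $\nu_H^2\le2\omega_4^2\sum_kk\theta_k\le2qA\omega_4^2$. □

### 2.4.2 Proof of Theorem 2.3.1

We work on $\mathcal E(\lambda_0)$. Put $R=2\eta+\overline\kappa$ and $r=2\eta/\underline\kappa$. By (2.3.1),
$$\delta_*\underline\kappa>2R+2\eta,\qquad\text{and so}\qquad\delta-W>3r+2.\tag{2.4.2}$$

**Step 1: the signal is a sum of triangles.** Define
$$h_k(c)=(n-|c-t_k|)_+,\qquad\boldsymbol\Gamma(c)=\sum_{k=1}^Kh_k(c)(\boldsymbol\Sigma^k-\boldsymbol\Sigma^{k+1}).$$
Let $\boldsymbol\mu(t)=\boldsymbol\Sigma^k$ for $t_{k-1}<t\le t_k$, and $\boldsymbol\mu(1)=\boldsymbol\Sigma^1$. Counting the contribution of each jump gives
$$\boldsymbol\Gamma(c)=\sum_{t=c-n+1}^{c}\boldsymbol\mu(t)-\sum_{t=c+\ell+1}^{c+W}\boldsymbol\mu(t-\ell).$$
For $t\in[1+\ell,T]$, we have $\boldsymbol\Sigma_\ell(t)=\boldsymbol\mu(t)=\boldsymbol\mu(t-\ell)$ unless $t_k<t\le t_k+\ell$ for some $k\in[1,K]$. As $\delta>W$, each window contains at most $\ell$ such times. Each of them causes a discrepancy of at most $2\omega_4^2$. Therefore
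$$\big|\sqrt{2n}\,T_\ell(c)-\|\boldsymbol\Gamma(c)\|_{\max}\big|\le\eta\qquad\text{for }c\in[W,T-W].\tag{2.4.3}$$

**Step 2: the recursion.** Say that $x$ *locates* $t_k$ if $\kappa_k|x-t_k|\le2\eta$. For $0\le i<j\le K+1$, a call $(s,e)$ has *type* $(i,j)$ if $s$ locates $t_i$ and $e+1$ locates $t_j$. For $i=0$ we require $s=1$ instead, and for $j=K+1$ we require $e=T$.

We show by induction on $j-i$ that such a call, with its descendants, records one point locating each $t_k$ with $i<k<j$, and nothing else. Call these indices $k$ *new*, and let $c\in[s+W-1,e-W]$. If $i\ge1$, then $c-t_i\ge W-1-2\eta/\kappa_i$, so $\kappa_ih_i(c)\le R$. Likewise $\kappa_jh_j(c)\le R$ if $j\le K$. By (2.4.2), the triangles with $k<i$ or $k>j$ vanish at $c$. Thus the indices that are not new contribute at most $2R$ to $\|\boldsymbol\Gamma(c)\|_{\max}$.

*Case 1: $j=i+1$.* By (2.4.3), $\sqrt{2n}\,T_\ell(c)\le2R+\eta\le\sqrt{2n}\,\chi$, so nothing is recorded.

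*Case 2: $j>i+1$.* Every new $t_k$ is at distance at least $\delta-r-1>W$ from both $s$ and $e$. So the search takes place and includes $t_k$, where $\|\boldsymbol\Gamma(t_k)\|_{\max}=n\kappa_k$. Let $\kappa^*$ be the largest new jump. By (2.4.3) and (2.3.1),
$$\sqrt{2n}\,T_\ell(\hat t)\ge n\kappa^*-\eta>\sqrt{2n}\,\chi,\qquad\|\boldsymbol\Gamma(\hat t)\|_{\max}\ge n\kappa^*-2\eta.\tag{2.4.4}$$
In particular, $\hat t$ is recorded.

At most two triangles are nonzero at $\hat t$. If there are two, their heights sum to at most $2n-\delta\le n-\delta_*$. So if two triangles were nonzero, or no new triangle were, (2.4.2) would give
$$\|\boldsymbol\Gamma(\hat t)\|_{\max}\le\kappa^*(n-\delta_*)+2R<n\kappa^*-2\eta,$$
contradicting (2.4.4). Hence exactly one triangle $h_k$ is nonzero at $\hat t$, and it is new. Now (2.4.4) gives $\kappa_k(n-|\hat t-t_k|)\ge n\kappa_k-2\eta$, so $\hat t$ locates $t_k$. The next two calls have types $(i,k)$ and $(k,j)$, which completes the induction.

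The initial call has type $(0,K+1)$, and $r<\delta/2$ ensures that the recorded points are in the correct order.

**Step 3: the tuning (2.3.2).** Since $\underline\kappa\le\overline\kappa\le2\omega_4^2$, we have $\chi\ge20\lambda_0$ and
$$5\eta+2\overline\kappa\le(5\sqrt2+20)\lambda_0\sqrt n\le\sqrt{2n}\,\chi.$$
Moreover, $\sqrt{2n}\,\chi+\eta\le2\sqrt{2n}\,\chi=o(b_T\lambda_0\sqrt n)$, which is eventually smaller than $\delta_*\underline\kappa$. □

### 2.4.3 Proof of Corollary 2.3.1

There are at most $T$ windows of length $n$. Apply Theorem 2.2.1 to each, noting that $m+\log d\le5L$ and $u\le6L$. Outside an event of probability at most $2Te^{-4L}\le e^{-2L}$, every window has error at most $\lambda_0/\sqrt{2n}$. This implies $\mathcal E(\lambda_0)$. □

# Chapter 3. Detection for streaming time series

## 3.1 CUSUM-type statistic

Suppose that $\boldsymbol\Sigma_\ell(t)$ takes one value for $\ell<t\le\Delta$ and another for $t>\Delta$, at max-norm distance $\kappa>0$. The value $\Delta=\infty$ means that there is no change.

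Fix $\alpha\in(0,1)$. For $1\le s\le t-\ell$, put
$$n_{s,t}=t-s+1-\ell,\qquad u_t=\log(4d^2t^3/\alpha),\qquad a_{s,t}=C_0\omega_4^2\sqrt{u_t/n_{s,t}}.$$
Let $\widehat{\boldsymbol\Sigma}^{[s,t]}$ be the estimator on $\mathcal I=[s+\ell,t]$ with $\tau=\omega_4^2\sqrt{n_{s,t}/u_t}$. The alarm time $\widehat\Delta$ is the first $t$ such that
$$\|\widehat{\boldsymbol\Sigma}^{[s,t]}-\widehat{\boldsymbol\Sigma}^{[1,s]}\|_{\max}>\xi_{s,t}\equiv a_{1,s}+a_{s,t}\qquad\text{for some }\ell<s\le t-\ell.$$

**Theorem 3.1.1.** *Under Assumptions 1 and 2, the following hold together with probability at least $1-\alpha$. No alarm occurs at any time $t\le\Delta$. If $\Delta<\infty$ and*
$$h\equiv\big\lceil64C_0^2\omega_4^4\,\kappa^{-2}u_{2\Delta}\big\rceil\le\Delta-\ell,$$
*then $\widehat\Delta\le\Delta+\ell+h$.*

**Remark 3.1.1.** The threshold, the signal-to-noise condition and the delay have the orders stated in Theorem 3.3.1 of Han (2023). The truncation level there is lower by a factor $\log n_{s,t}$, and the proof there absorbs the resulting logarithm into a constant by assuming $\log t<d$. Using the level of Theorem 2.2.1(c) makes that assumption unnecessary.

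## 3.2 Proof of Theorem 3.1.1

Apply Theorem 2.2.1(c) with $m=\log(4t^3/\alpha)$ to each pair $(s,t)$. The total failure probability is at most $\sum_{t\ge1}t\cdot\alpha/(2t^3)<\alpha$. Outside the failure event, every $\widehat{\boldsymbol\Sigma}^{[s,t]}$ is within $a_{s,t}$ of the average autocovariance over its window. For $t\le\Delta$ the two averages being compared agree, so no alarm occurs.

Now take $s=\Delta$ and $t=\Delta+\ell+h\le2\Delta$. Then $n_{1,s}\ge h$ and $n_{s,t}=h+1$, so $\xi_{s,t}<\kappa/4$. At least $h$ of the $h+1$ terms in the later window follow the change. The two averages are therefore at least $\kappa/2$ apart, and the statistic is at least $\kappa/2-\xi_{s,t}>\xi_{s,t}$. □
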